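# Adapting to Arbitrary Online Distribution Shift: Minimax Stationarity Rates for Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian et al. (KDD 2025) learn a representation under generalized online label shift and state a $T^{-1/3}$ rate of convergence to a stationary point after $T$ rounds. Their guarantee requires the environments to be drawn at random from one fixed distribution. In this paper, we remove that requirement and determine what its removal costs. For an *arbitrary* sequence of environments with $m$ samples per round, the dimension-free minimax rate for the time-averaged objective is

$$T^{-\frac{2^m-1}{3\cdot 2^m-2}}$$

up to logarithmic factors, for every $m$ up to about $\log_2\log_2T$. It is $T^{-1/4}$ with one sample per round and $T^{-3/10}$ with two, and it reaches $T^{-1/3}$ at the end of this range. The upper bound comes from a replay algorithm that uses each sample at most once and does not need the quality of the initial point. The lower bound holds for every learner, with no limit on computation or data reuse.

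**Keywords:** data stream; distribution shift; non-smooth non-convex optimization; minimax rate

## 1 Introduction

Models deployed on data streams must cope with distributions that change over time. In *generalized online label shift* (GOLS), a learner receives a small labeled batch in each round and seeks one representation that serves all rounds. Qian et al. [1] reduce this task to non-smooth non-convex optimization. Their main convergence result (Corollary 1 there) bounds the stationarity error at radius $\delta$ by a quantity with leading term $(G^2\gamma/(\delta T))^{1/3}$, where $G$ bounds the gradients and $\gamma$ is the initial suboptimality.

That result assumes that each round's distribution is a fresh draw from a fixed law $\mathcal P_{\rm all}$, so that every batch is unbiased for the same objective. Trends, seasons and abrupt changes violate this assumption, as do the linear and sinusoidal shifts in the experiments of [1]. We ask what is achievable when the distributions are arbitrary and the target is their average objective.

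Shuffling the stream does not settle the question. Once the learner has used all samples of a round, its iterate depends on them, and it has no unbiased estimate of that round's gradient. The round nevertheless keeps its weight in the objective. Using more data therefore reduces the optimization error but increases the bias.

We propose *stratified replay*, which groups rounds by how many of their samples have been used. A group holding a fraction $f$ of the rounds is visited with probability about $f^2$, rather than $f$, and reweighted. The variance stays bounded, while the fraction of exhausted rounds decays doubly exponentially in the batch size. The resulting rates are as follows, up to logarithms.

| Environments | Samples per round | Rate |
|---|---|---|
| i.i.d. [1, 2] | $\ge 1$ | $T^{-1/3}$ |
| arbitrary (this paper) | $1$ | $T^{-1/4}$, tight |
| arbitrary (this paper) | $2$ | $T^{-3/10}$, tight |
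| arbitrary (this paper) | $3$ | $T^{-7/22}$, tight |
| arbitrary (this paper) | $\ge\log_2(1+\log_2T)$ | $T^{-1/3}$ |

**Contribution.** We establish three results.

- We give a dimension-free stationarity guarantee under *arbitrary shift*, for every batch size and without knowledge of $\gamma$ (Theorem 1).
- We show that batches of *doubly logarithmic* size already give the rate of [1], with no stochastic assumption on the environments (Corollary 1).
- We prove a *matching lower bound for all learners* at every smaller batch size (Theorem 2). In particular, the exponent $1/3$ is unattainable for any fixed batch size.

## 2 Related Work

We review three lines of work and identify the ideas that we borrow.

**Online Label Shift.** Adversarially changing label distributions are studied in [3, 4, 5], where the guarantees concern the classifier. Wu et al. [6] also update the representation. The work closest to ours is [1], which analyzes representation learning for stochastic environments.

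**Non-smooth Non-convex Optimization.** Zhang et al. [7] gave finite-time guarantees for Goldstein stationarity. Cutkosky et al. [2] obtained the optimal rate for an unbiased oracle through the online-to-non-convex conversion, which we use as our outer loop. Recent work treats lower bounds [8] and parameter-free methods [9] with exact gradients. For i.i.d. data, sample reuse has been analyzed through dimension-dependent uniform convergence [10] and through stability [11]. Sherman et al. [12] simulate i.i.d. draws from a randomly ordered list of losses by reusing past losses. That device is unavailable here, because a round's expected loss is seen only through its samples. We know of no earlier dimension-free minimax rate for our setting. Our algorithm also uses inverse-probability weighting [13] and a grid search in the spirit of [14].

**Adaptive Data Analysis.** Our lower bound follows Hardt and Ullman [15] and Steinke and Ullman [16] in tracing samples and then making them useless. The tracing identity comes from fingerprinting [17, 18], and the count of traced samples is in the spirit of [19]. Livni [20] connected such attacks to gradient methods. The classical attacker knows the data distribution, whereas a fixed loss function does not; this asymmetry is discussed in [21, 22]. We also use random thresholds from replicable learning [23], chains with soft projection from oracle lower bounds [24, 25], and Marton's coupling [26].

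## 3 Problem Formulation

Let $\Phi$ denote the parameters of the representation and $\ell(\Phi;\xi)$ the loss on a sample $\xi$. In round $t\in[T]$ the learner receives $m$ samples from $\mathcal D_t$. Define

$$L_t(\Phi)=\mathbb E_{\xi\sim\mathcal D_t}\,\ell(\Phi;\xi),\qquad F(\Phi)=\frac1T\sum_{t=1}^TL_t(\Phi).$$

In GOLS, $\ell$ is the prediction loss plus an invariance penalty. As in the convergence analysis of [1], we regard the classifiers as given and treat $\ell$ as a general loss.

**Assumption 1 (Arbitrary shift).** *The distributions $\mathcal D_1,\dots,\mathcal D_T$ are arbitrary but fixed in advance, and all samples are independent. Each $L_t$ is differentiable, with $\mathbb E_{\mathcal D_t}\nabla\ell(\Phi;\xi)=\nabla L_t(\Phi)$ and $\mathbb E_{\mathcal D_t}\|\nabla\ell(\Phi;\xi)\|^2\le G^2$ for all $\Phi$. The initial point satisfies $F(\Phi_0)-\inf F\le\gamma$.*

No smoothness constant or bound on the dimension is assumed. The learner knows $G$ and $\delta$, may store the stream, and outputs one point $\widehat\Phi$. We use the criterion of [1, 2].

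**Definition 1 ($\delta$-norm).** $\|\nabla F(\Phi)\|_\delta$ is the infimum of $\|\frac1{|S|}\sum_{z\in S}\nabla F(z)\|$ over finite multisets $S$ that lie within distance $\delta$ of $\Phi$ and have mean $\Phi$.

Throughout, $T\ge2$ and

$$\Gamma=\frac{\gamma}{G\delta},\qquad q=2^m-1,\qquad \bar m=\lceil\log_2(1+\log_2T)\rceil,\qquad \Lambda=1+\lfloor\tfrac12\log_2T\rfloor .$$

## 4 Our Approach

The method consists of a sampler and an outer loop. If $m>\bar m$, it keeps $\bar m$ samples per round and runs with $m=\bar m$.

### 4.1 Stratified Replay of Historical Data

The *level* of a round is the number of its samples used so far. Let $f_j$ be the current fraction of rounds at level $j$. Thus $f_m$ is the fraction of exhausted rounds.

> **Algorithm 1: Stratified replay at a query point $z$**
>
> 1. Set $g=0$.
> 2. Independently for each $j\in\{0,\dots,m-1\}$, with probability $\theta_j=\min\{1,2^jf_j^2\}$: pick a uniformly random round at level $j$, take its next unused sample $\xi$, and add $(f_j/\theta_j)\nabla\ell(z;\xi)$ to $g$.
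> 3. Update the levels and return $g$.

### 4.2 Optimizing without Knowing the Initial Gap

The affordable number of sampler calls depends on the target accuracy, which depends on $\gamma$. We try a grid of accuracies, finest first, so that the most demanding runs see the least bias. Levels are never reset.

> **Algorithm 2: Outer loop**
>
> For $\varepsilon=2^{-(\Lambda-1)},\dots,\frac12,1$, in this order:
>
> 1. Set $K_\varepsilon=\lfloor T\varepsilon^{2+1/q}/(4\Lambda)\rfloor$, and skip this run if $K_\varepsilon=0$. Set $\Phi=\Phi_0$ and $D=\delta\varepsilon^2$.
> 2. Execute $K_\varepsilon$ blocks of $\varepsilon^{-2}$ steps, setting $\Delta=0$ at the start of each block. In each step:
>    - draw $s$ uniformly from $[0,1]$ and obtain $g$ from Algorithm 1 at $z=\Phi+s\Delta$;
>    - set $\Phi\leftarrow\Phi+\Delta$;
>    - replace $\Delta$ by the projection of $\Delta-\frac{D\varepsilon}{2G}g$ onto the ball of radius $D$.
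> 3. Let $\widehat V_\varepsilon$ be the average over blocks of the norm of the block's mean $g$. Let $\beta_\varepsilon$ be the current $f_m$. Record $W_\varepsilon=\widehat V_\varepsilon+G\beta_\varepsilon+G\varepsilon$.
>
> Select the run with the least $W_\varepsilon$, and return the mean query point of a uniformly random block of it. If every run was skipped, return $\Phi_0$.

## 5 Theoretical Guarantees

We begin with the sampler. All proofs are in Appendix A, and $O(\cdot)$ hides only absolute constants.

**Proposition 1 (Bias and variance).** *Let $m\le\bar m$. Given the past and the query $z$, the output of Algorithm 1 satisfies*

$$\|\mathbb Eg-\nabla F(z)\|\le Gf_m,\qquad \mathbb E\|g\|^2\le4G^2 .$$

*For $\varepsilon\in[T^{-1/2},1]$, after at most $T\varepsilon^{1/q}/4$ calls we have $\mathbb Ef_m=O(\varepsilon)$.*

This leads to the convergence guarantee.

**Theorem 1 (Convergence under arbitrary shift).** *Under Assumption 1, for every $m\ge1$, Algorithm 2 satisfies*

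$$\mathbb E\|\nabla F(\widehat\Phi)\|_\delta=O\!\left(G\Big(\frac{\Lambda\Gamma}{T}\Big)^{\frac q{3q+1}}+G\Big(\frac\Lambda T\Big)^{\frac q{2q+1}}\right).$$

*If $\gamma$ is known, a single run attains this bound with $\Lambda$ replaced by $1$.*

**Corollary 1 (Doubly logarithmic batches suffice).** *If $m\ge\bar m$, the bound becomes*

$$O\!\left(\Big(\frac{\Lambda G^2\gamma}{\delta T}\Big)^{1/3}+G\sqrt{\frac\Lambda T}\right),$$

*again with $\Lambda$ replaced by $1$ if $\gamma$ is known.*

The slower rates for smaller batches cannot be improved.

**Theorem 2 (Lower bound for all learners).** *There are absolute constants $c,C>0$ with the following property. Let $1\le m\le\bar m$ and $T\ge\max\{2,\Gamma^5,\Gamma^{-3}\}$. There is a differentiable $G$-Lipschitz loss on a finite-dimensional space such that, for every randomized learner, some stream satisfying Assumption 1 gives*

$$\|\nabla F(\widehat\Phi)\|_\delta\ge\frac{c\,G}{(\log_2T)^C}\Big(\frac\Gamma T\Big)^{\frac q{3q+1}}$$

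*with probability at least $1/2$. The learner knows the loss and sees all $mT$ samples in full.*

**Remark 1 (Minimax rate).** When $T\ge\Gamma^{-3}$, the first term of Theorem 1 dominates up to logarithms. In the range of Theorem 2, the minimax error is therefore

$$\widetilde\Theta\!\left(G\Big(\frac{\gamma}{G\delta T}\Big)^{\frac{2^m-1}{3\cdot2^m-2}}\right).$$

**Remark 2 (Comparison with stochastic environments).** In the model of [1], one sample from each round forms an i.i.d. sequence. Grouping these into batches of size $\bar m$ and applying Corollary 1 recovers their rate for their objective, up to logarithms.

Theorem 2 separates the two models. Take $m=1$. Drawing the hard environments i.i.d. permits the rate $T^{-1/3}$ for $F$ by [2], whereas visiting each exactly once permits only $T^{-1/4}$ for the same $F$. Moreover, if the samples of $\mathcal D_t$ are given the label $t$, the hard stream is a pure label shift with $T$ classes. Invariance of the class-conditional distributions alone thus does not restore $T^{-1/3}$.

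**Remark 3 (Technical contribution).** Both bounds come from one recursion. Suppose that optimization consumes $\rho T$ gradients. Following a group of rounds of weight $f$ then costs about $\rho f^2T$ of its samples. After $m$ steps of $f\mapsto\rho f^2$, a weight $\rho^{q}$ is exhausted. Balancing $\rho^q$ against $(\Gamma/(\rho T))^{1/3}$ gives the exponent.

To force this recursion on every learner, we build a loss whose stationary points must name the samples used to reach them. Each sample checks these names on a few random coordinates, which reveals too little to allow forgery.

## 6 Conclusion

We removed the stochastic-environment assumption from the convergence guarantee of [1] and determined the minimax exponent throughout its transition from $1/4$ to $1/3$. The bounds match up to logarithmic factors. The algorithm stores the stream, and the shift may not react to realized samples. The hard instance uses a general loss in dimension $\exp(\mathrm{poly}(T))$, so better rates may hold in moderate dimension, with few classes, or for particular architectures.

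## A Proofs

### A.1 Proof of Proposition 1

Given the past, the unused samples are independent and have their original laws. Hence $\mathbb Eg$ is $\frac1T\sum_t\nabla L_t(z)$ with the sum restricted to non-exhausted rounds. Since $\|\nabla L_t\|\le G$, the bias bound follows, as does $\|\mathbb Eg\|\le G$. The levels contribute independently, so the variance is at most

$$G^2\sum_{j:f_j>0}f_j^2/\theta_j\le G^2\sum_j(f_j^2+2^{-j})\le3G^2 .$$

For the last claim, put $\rho=\varepsilon^{1/q}$ and $y_j=2^{-j}\rho^{2^j-1}$. Implement each coin by comparing an independent uniform variable with $\theta_j$. Let $B_j$ count those of the first $\lfloor\rho T/4\rfloor$ calls whose level-$j$ uniform variable is at most $2^jy_j^2$. Then $B_j$ is binomial with mean at most $Ty_{j+1}/2$.

Suppose that $B_j\le Ty_{j+1}$ for all $j<m$. By induction on $j$, starting from $y_0=1$, at most $Ty_j$ rounds reach level $j$ during these calls. In particular $f_m\le y_m\le\varepsilon$. By the Chernoff bound, the supposition fails with probability at most

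$$me^{-Ty_m/6}\le\bar m\exp\Big(-\frac{\sqrt T}{12(1+\log_2T)}\Big)=O(T^{-1/2})=O(\varepsilon).\qquad\square$$

### A.2 Proofs of Theorem 1 and Corollary 1

**(i) One run.** Consider a block with mean stochastic gradient $\bar g$. The standard regret bound for projected gradient descent, against the comparator $-D\bar g/\|\bar g\|$, gives

$$\sum\langle g,\Delta\rangle\le-\delta\|\bar g\|+\frac{GD}{\varepsilon}+\frac{D\varepsilon}{4G}\sum\|g\|^2 .$$

The last two terms have total expectation at most $2G\delta\varepsilon$. Since $F$ is Lipschitz and differentiable, $F(\Phi+\Delta)-F(\Phi)=\mathbb E_s\langle\nabla F(\Phi+s\Delta),\Delta\rangle$. We sum over the run and use Proposition 1 and the monotonicity of $f_m$ to obtain

$$\mathbb E\widehat V_\varepsilon\le G\Gamma/K_\varepsilon+2G\varepsilon+G\,\mathbb E\beta_\varepsilon .$$

By the end of this run, at most $T\varepsilon^{1/q}/4$ calls have been made in total. Thus $\mathbb E\beta_\varepsilon=O(\varepsilon)$, and

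$$\mathbb EW_\varepsilon\le G\Gamma/K_\varepsilon+O(G\varepsilon).\tag{1}$$

Define $V_\varepsilon$ like $\widehat V_\varepsilon$, with $\nabla F(z)$ in place of $g$. The queries of a block lie on a path of length at most $\delta$, so $V_\varepsilon$ bounds the average $\delta$-norm at the block means.

Define $\Xi_\varepsilon$ in the same way from the martingale differences $g-\mathbb E[g\mid\text{past},z]$. Then

$$V_\varepsilon\le W_\varepsilon+\Xi_\varepsilon,\qquad \mathbb E[\Xi_\varepsilon\mid\text{earlier runs}]\le2G\varepsilon .$$

**(ii) A good run.** Put $\varepsilon_0=8(\Lambda\Gamma/T)^{q/(3q+1)}+8(\Lambda/T)^{q/(2q+1)}$. If $\varepsilon_0>1$, the trivial bound $G$ suffices. Otherwise, since $\varepsilon_0\ge T^{-1/2}$, the grid contains some $\varepsilon_*\in[\varepsilon_0,2\varepsilon_0)$. It satisfies

$$T\varepsilon_*^{2+1/q}/\Lambda\ge64\max\{1,\Gamma/\varepsilon_*\}.$$

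If the algorithm reduced $m$ to $\bar m$, the left side loses at most a factor $2$, because $\varepsilon_*^{1/(2^{\bar m}-1)}\ge1/2$. In either case $K_{\varepsilon_*}\ge\max\{1,\Gamma/\varepsilon_*\}$, and (1) gives $\mathbb EW_{\varepsilon_*}=O(G\varepsilon_*)$. Executing only this run, with $\Lambda=1$, proves the claim for known $\gamma$.

**(iii) Selection.** The selected $\hat\varepsilon$ satisfies $G\hat\varepsilon\le W_{\hat\varepsilon}\le W_{\varepsilon_*}$. Hence

$$V_{\hat\varepsilon}\le W_{\varepsilon_*}+\sum_{\varepsilon\le\varepsilon_*}\Xi_\varepsilon+\sum_{\varepsilon>\varepsilon_*}\Xi_\varepsilon\mathbf 1\{G\varepsilon\le W_{\varepsilon_*}\}.$$

Each indicator is determined before its run starts. Summing the two geometric series gives $\mathbb EV_{\hat\varepsilon}\le5\,\mathbb EW_{\varepsilon_*}+4G\varepsilon_*=O(G\varepsilon_*)$, which proves Theorem 1.

For Corollary 1, we have $q\ge\log_2T$ and so $T^{1/q}\le2$. If $\Gamma\ge T^{-1/2}$, replacing the two exponents by $1/3$ and $1/2$ costs a constant factor. Smaller $\Gamma$ is covered by the bound at $\Gamma=T^{-1/2}$. $\square$

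### A.3 Proof of Theorem 2

We first build a function whose stationary points spell out the signs of a hidden vector. We chain copies of it along a tree, construct a tree on which every learner runs out of samples, and rescale.

Let $R$ be an even integer larger than a suitable absolute constant. Put $d=2^{R/2}$ and $\kappa=R^{-2}$, and define

$$\sigma(w)=\frac{w}{\sqrt{1+\|w\|^2}},\qquad \operatorname{err}(a,p)=\frac1d\sum_{i=1}^d(|p_i|-a_ip_i)\quad\text{for }a\in\{\pm1\}^d .$$

We write $u_+,u_-\ge0$ for the coordinatewise positive and negative parts of $u$.

#### (i) Reading signs from a stationary point

Let $\Omega=\{\circ\}\cup([d]\times\{\pm1\})$, and let $o\in\mathbb R^\Omega$ be the unit vector at $\circ$. Let $\mu(p)$ have entry $(1+sp_i)/\sqrt{2d}$ at $(i,s)$ and entry $0$ at $\circ$. Put $A(p)=o\mu^\top+\mu o^\top$.

For $0\le r\le R$, let $E_r(p)$ be the operator on $(\mathbb R^\Omega)^{\otimes2^r}$ that averages, over the $2^r$ factors, the action of $A(p)$ on one factor. For vectors $u_r$ in these spaces, set $\zeta_0=o$ and $\zeta_r=u_{r-1}\otimes u_{r-1}$, and define

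$$P(u;p)=\sum_{r=0}^R\Big[\tfrac12\langle u_r,E_r(p)u_r\rangle+\kappa\langle u_r,\zeta_r\rangle-\tfrac12\kappa^{-4}\|(u_r)_-\|^2\Big].$$

This function is affine in $p$.

A coordinate of $u_R$ is a word in $\Omega^{2^R}$. The word *decodes* to $a\in\{\pm1\}^d$, where $a_i=1$ exactly when $(i,1)$ occurs at least as often as $(i,-1)$. Let $\Pi_a$ be the projection onto the words that decode to $a$.

**Lemma 1.** *Let $p\in[-1,1]^d$ and $u_r=\sigma(w_r)$. Suppose that for every $r$,*

$$D\sigma(w_r)\big(\nabla_{u_r}P+e_r\big)=\kappa^2w_r+g_r,\qquad\|e_r\|\le2\kappa^2,\quad\|g_r\|\le\kappa^3 .$$

*Then $\sum_{a:\operatorname{err}(a,p)\le R^{-1/4}}\|\Pi_au_R\|^2\ge1/2$.*

*Proof.* The matrix $A$ has nonnegative entries and norm $\|\mu\|\in[1,\sqrt2]$. Its top eigenvector is $\psi=(o+\mu/\|\mu\|)/\sqrt2\ge0$, and $A\preceq\|\mu\|\psi\psi^\top$. Put $y_r=\langle u_r,E_ru_r\rangle$.

*Step 1: an approximate eigenvector inequality.* Fix $r$ and drop the index. Let $H=\nabla_uP+e$ and $s^2=1+\|w\|^2$. Since $D\sigma(w)=(I-uu^\top)/s$, the hypothesis gives

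$$H=\lambda u+sg,\qquad\lambda=\langle u,H\rangle+\kappa^2s^2,\qquad\langle u,H\rangle=s^2\big(\kappa^2\|w\|^2+\langle g,w\rangle\big).$$

From the definition of $P$,

$$\langle u,H\rangle=y-\kappa^{-4}\|u_-\|^2+O(\kappa)\le2 .$$

If $\|w\|\ge1$, these imply $\kappa^2\|w\|^4/2\le2$. So in all cases $s^2\le3/\kappa$. Also $\kappa^2\|w\|^2+\langle g,w\rangle\ge-\kappa^4/4$, so $\langle u,H\rangle\ge-\kappa^3$. Consequently

$$\|u_-\|=O(\kappa^2),\qquad0\le\lambda\le y+O(\kappa),\qquad\|sg\|=O(\kappa^2).$$

Now

$$\nabla_{u_r}P=E_ru_r+\kappa\zeta_r+\kappa\nabla_{u_r}\langle u_{r+1},u_r\otimes u_r\rangle+\kappa^{-4}(u_r)_-,$$

where the third term is absent for $r=R$. In the first three terms, replace every $u_i$ by $U_i=(u_i)_+$. This costs $O(\kappa^2)$ in norm and makes the third term nonnegative. Dropping the last two terms gives, coordinatewise,

$$E_rU_r+\kappa\zeta_r^+\le\lambda_rU_r+h_r,\qquad h_r\ge0,\quad\|h_r\|=O(\kappa^2),\tag{2}$$

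where $\zeta_0^+=o$ and $\zeta_r^+=U_{r-1}\otimes U_{r-1}$.

*Step 2: propagation.* For $r=0$, the inner product of (2) with $\psi$ gives $(\lambda_0-\|\mu\|)\langle\psi,U_0\rangle>0$. Hence $y_0\ge\|\mu\|-O(\kappa)$.

For $r\ge1$, let $\zeta'$ be the restriction of $\zeta_r^+$ to the coordinates where $\kappa\zeta_r^+>h_r$. Then $\|\zeta'-\zeta_r\|=O(\kappa)$. On these coordinates, (2) gives $U_r>0$ and $E_rU_r\le\lambda_rU_r$. Since $E_r$ is symmetric with nonnegative entries, the inequality

$$2\zeta'_i\zeta'_j\le\zeta_i'^2\,U_{r,j}/U_{r,i}+\zeta_j'^2\,U_{r,i}/U_{r,j}$$

yields $\langle\zeta',E_r\zeta'\rangle\le\lambda_r\|\zeta'\|^2$. Therefore

$$y_{r-1}\|u_{r-1}\|^2=\langle\zeta_r,E_r\zeta_r\rangle\le y_r\|u_{r-1}\|^4+O(\kappa).$$

If $y_{r-1}\ge1/2$, then $1/4\le\|u_{r-1}\|^2\le1$, and so $y_r\ge y_{r-1}-O(\kappa)$. By induction, $y_R\ge\|\mu\|-O(1/R)$.

*Step 3: decoding.* Let $\hat u=u_R/\|u_R\|$. Let $\varphi_l\le1$ be the squared norm of the contraction of $\hat u$ with $\psi$ in factor $l$. Then $y_R\le\|\mu\|\,\|u_R\|^2\operatorname{avg}_l\varphi_l$. Hence both $\|u_R\|^2$ and $\operatorname{avg}_l\varphi_l$ are $1-O(1/R)$.

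Draw a word $\omega$ from the law $\nu=\hat u^2$, and regard $\psi^2$ as a law on $\Omega$. The squared Hellinger affinity between $\nu(\cdot\mid\omega_{-l})$ and $\psi^2$ has expectation at least $\varphi_l$. Squared total variation is at most one minus squared affinity. By convexity,

$$\mathbb E\,\mathrm{TV}\big(\nu(\cdot\mid\omega_{<l}),\psi^2\big)\le\mathbb E\,\mathrm{TV}\big(\nu(\cdot\mid\omega_{-l}),\psi^2\big)\le\sqrt{1-\varphi_l}.$$

Couple the letters maximally, one at a time. Then $\omega$ differs from an i.i.d. word with letter law $\psi^2$ in an expected fraction $O(R^{-1/2})$ of positions. The word has length $d^2$ and the alphabet has size $2d+1$. So the empirical letter distribution $\hat\nu$ of $\omega$ satisfies $\mathbb E\|\hat\nu-\psi^2\|_1=O(R^{-1/2})$.

Finally, $\psi^2(i,1)-\psi^2(i,-1)=p_i/(d\|\mu\|^2)$, so the decoded $a$ has $\operatorname{err}(a,p)\le4\|\hat\nu-\psi^2\|_1$. Markov's inequality completes the proof. $\square$

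#### (ii) From a tree to a loss

Consider a finite rooted tree with all leaves at depth $K$. The children of an inner node $v$ are written $c=(v,a,s,B)$, where $a\in\{\pm1\}^d$, $s\in[S]$, and $B$ ranges over a finite set. Some nodes, including the root, are called *valid*. A sample $\xi$ determines bits $J_c,I_c$ for each non-root node and a vector $Z_v\in[-b,b]^d$ for each inner node, where $b\ge1$.

**Definition 2.** A finitely supported law of $\xi$ *certifies* the tree if the following hold.

- **(T1)** $I_c\le J_c$, and $\sum_BI_{(v,a,s,B)}\le1$ for all $v,a,s$.
- **(T2)** $\bar p_v:=\mathbb EZ_v\in[-1,1]^d$ for all inner $v$, and $\mathbb EJ_c\le0.01$ for all invalid $c$.
- **(T3)** If $v$ is a valid inner node and $\operatorname{err}(a,\bar p_v)\le R^{-1/4}$, then for at least half of the $s\in[S]$ some $B$ has $\mathbb EI_{(v,a,s,B)}\ge0.99$.

**Lemma 2.** *Let $Q=R^{C_1}$ for a suitable absolute constant $C_1$. There are a loss $\ell(\Phi;\xi)$ and a randomized map from points $\Phi$ to leaves, neither depending on the law of $\xi$ or on the valid set, such that for every certifying law, $F=\mathbb E\ell$ has these properties.*

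*(a) $\ell$ is differentiable and $Q(b+\sqrt K)$-Lipschitz, $\nabla F$ is $Q$-Lipschitz, and $F(0)-\inf F\le6K$.*

*(b) If $\|\nabla F(\Phi)\|\le1/Q$, the map returns a valid leaf with probability at least $1/2$.*

*Proof. Step 1: construction.* The variable $\Phi=(x,w)$ has a scalar $x_c$ for each non-root node and vectors $w_{v,0},\dots,w_{v,R}$ for each inner node. Set $x_{\rm root}=1$ and $N_j=\sum_{|v|=j}x_v^2$, where $|v|$ denotes depth. The map in (b) picks a leaf $v$ with probability $x_v^2/N_K$, and picks arbitrarily if $N_K=0$.

Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For inner nodes define

$$\vartheta_j=\frac{\chi(N_{j+1})}{\sqrt{1+N_j}},\qquad Y_v=\vartheta_{|v|}x_v,\qquad\alpha=\sigma(Y),\qquad u_{v,r}=\sigma\Big(\frac{w_{v,r}}{\kappa^4|\alpha_v|}\Big).$$

For a vector $y$ and a scalar $t$, let $\phi(y,t)=\|y\|^2t/\sqrt{\|y\|^2+t^2}$, with $\phi(0,0)=0$. Direct differentiation shows that $\nabla\phi$ is $O(1)$-Lipschitz, that $\nabla_y\phi$ equals $y$ times a scalar in $[-2,2]$, and that

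$$\partial_t\phi=\frac{\|y\|^4}{(\|y\|^2+t^2)^{3/2}}\in[0,\|y\|].$$

For $c=(v,a,s,B)$ put $y_c=\alpha_v\Pi_au_{v,R}/\sqrt S$. Define

$$H_v=\alpha_v^2P(u_v;Z_v)+\kappa^2\sum_{c\text{ child of }v}I_c\,\phi(y_c,x_c),$$

$$W=\sum_{j=1}^K\chi(N_j/2)\sum_{|c|=j}J_c\,(x_c)_+^2+\kappa^6\sum_vH_v ,$$

with $H_v=0$ and $y_c=0$ when $\alpha_v=0$.

Let $B_0$ exceed by $1$ the Lipschitz bound for $W$ proved in Step 2. Set $\ell=\operatorname{hub}(\|\Phi\|)-W$, where $\operatorname{hub}(r)=r^2/2$ for $r\le B_0$ and $\operatorname{hub}$ continues with slope $B_0$.

The function $W$ is affine in $(J,I,Z)$. Its mean $\bar W$, with terms $\bar H_v$, is thus obtained by substituting $\bar J=\mathbb EJ$, $\bar I=\mathbb EI$ and $\bar p$.

*Step 2: regularity.* Allow $J,I$ to take values in $[0,1]$, subject to (T1). First regard $\alpha_v$ as an independent variable. We use three bounds.

- For $\alpha_v\ne0$ and $i=1,2$, the $i$th derivative of $u_{v,r}$ in $(\alpha_v,w_{v,r})$ is $O((\kappa^4|\alpha_v|)^{-i})$.
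- On the product of unit balls, $P$, its gradient, and the Lipschitz constant of its gradient are at most $bR^{O(1)}$.
- By (T1), the sum of $\phi$-terms, as a function of $\alpha_vu_{v,R}$ and the $x_c$, has an $O(1)$-Lipschitz gradient of norm $O(|\alpha_v|)$.

By the chain rule, $\nabla H_v$ has norm at most $bR^{O(1)}|\alpha_v|$ and is $bR^{O(1)}$-Lipschitz on each side of $\alpha_v=0$. It extends by zero across that hyperplane. Different $H_v$ involve disjoint variables, and $\|\alpha\|\le1$. So the gradient of $\sum_vH_v$ has norm and Lipschitz constant at most $bR^{O(1)}$.

Each depth block of $Y$ depends on two adjacent blocks of $x$, with bounded first and second derivatives. Hence $x\mapsto\alpha$ has first and second derivatives of norm $O(1)$. The first sum in $W$ is separable over depths, so its gradient has norm $O(\sqrt K)$ and is $O(1)$-Lipschitz.

This proves the Lipschitz bound on $W$ and $\ell$. The same calculation for $\bar W$, with $b=1$, gives the bound on $\nabla F$. Finally, $|\bar H_v|=O(R\kappa^{-4})\alpha_v^2$, so $-1\le\bar W\le4K+1$. Part (a) follows.

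*Step 3: derivatives in $x$.* Suppose that $\|\nabla F(\Phi)\|\le\kappa^9$. Then $\|\Phi\|\le B_0$, since otherwise $\|\nabla F\|\ge1$.

We first bound the dependence on $x$ through $\alpha$. Since $\|\partial_{\alpha_v}u_{v,r}\|\le1/|\alpha_v|$, we have $|\partial_{\alpha_v}\bar H_v|\le A_0|\alpha_v|$ with $A_0=O(R\kappa^{-4})$. Passing through $\sigma$, the derivative $d_v$ of $\sum\bar H$ in $Y_v$ satisfies $|d_v|\le2A_0\vartheta_{|v|}|x_v|$. Hence $\sum_{|v|=j}|d_vx_v|\le2A_0\sqrt{N_j}$. The partial derivatives of $\vartheta_j$ in $N_j$ and $N_{j+1}$ are $O((1+N_j)^{-1/2})$. The total derivative in $x_c$ through $\alpha$ is therefore $O(A_0)|x_c|$.

Since $\kappa^6A_0=O(R^{-3})$, for $|c|=j$ we obtain

$$-\partial_{x_c}F=2\chi(N_j/2)\bar J_c(x_c)_+-(1+n_j+r_c)x_c+\kappa^8\bar I_c\,\partial_t\phi(y_c,x_c).\tag{3}$$

Here $|r_c|\le0.1$. The term $n_j\ge0$ comes from $\chi'(N_j/2)$ and vanishes when $N_j<2$.

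For invalid $c$, (3) gives $|x_c|/2\le|\partial_{x_c}F|+\kappa^8\bar I_c\|y_c\|$. By (T1), $\sum_c\bar I_c\|y_c\|^2\le1$. Thus

$$\Big(\sum_{c\text{ invalid}}x_c^2\Big)^{1/2}\le4\kappa^8.\tag{4}$$

Part (b) now follows if $N_K>1$.

*Step 4: excluding $N_K\le1$.* Suppose that $N_K\le1$. The least $j\ge0$ with $N_{j+1}\le1$ has $N_j\ge1$. Hence $\|Y\|^2\ge1/2$ and $\|\alpha\|^2\ge1/3$.

Call $v$ *settled* if it is valid, $\alpha_v\ne0$, and $\|\nabla_{w_v}F\|\le\kappa^5|\alpha_v|$. The nodes that violate the last condition have $\sum\alpha_v^2\le\kappa^8$. By (4) and $|\alpha_v|\le|x_v|$, the settled nodes have $\sum\alpha_v^2\ge1/4$.

For settled $v$, write $\tilde w_r=w_{v,r}/(\kappa^4|\alpha_v|)$. Then

$$\nabla_{w_{v,r}}F=-\kappa^2|\alpha_v|\Big[D\sigma(\tilde w_r)\big(\nabla_{u_r}P(u_v;\bar p_v)+e_r\big)-\kappa^2\tilde w_r\Big].$$

Here $e_r=0$ for $r<R$, and the $\phi$-terms give $\|e_R\|\le2\kappa^2$ by (T1). So Lemma 1 applies. Together with (T3), it shows that the children of $v$ with $\bar I_c\ge0.99$ have $\sum\|y_c\|^2\ge\alpha_v^2/4$.

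For such a child, $\bar J_c\ge0.99$. Also $N_{|c|}<2$, because $\alpha_v\ne0$. By (3),

$$-\partial_{x_c}F\ge|x_c|/2+0.99\,\kappa^8\partial_t\phi(y_c,x_c)\ge\kappa^8\|y_c\|/3,$$

where we use the first term if $|x_c|\ge\|y_c\|$ and the second otherwise. Summing squares gives $\|\nabla F\|\ge\kappa^8/12>\kappa^9$, a contradiction. $\square$

#### (iii) A tree that exhausts the batches

**Lemma 3.** *Let $m\le\bar m$, $b\ge2$ and $d\ge(Tb)^{C_2}$, for a suitable absolute constant $C_2$. There are a tree of depth*

$$K=O\big(4^m(1+Tb^{-2-1/q})\big),$$

*fixed maps $J,I,Z$, and a random choice of the valid set and of $\mathcal D_1,\dots,\mathcal D_T$ such that:*

*(a) with probability at least $0.9$, the mixture $\frac1T\sum_t\mathcal D_t$ certifies the tree;*

*(b) any learner given $m$ samples from each $\mathcal D_t$ outputs a valid leaf with probability at most $0.1$.*

*Proof. Step 1: parameters.* Put $n=mT$, $c_0=e^{-5}$, $c_1=c_0^2/384$ and $\rho=(2/b)^{1/q}$. For $0\le j\le m$, set

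$$T_j=\lceil T\rho^{2^j-1}\rceil,\qquad\epsilon_j=\frac1{b\rho^{2^j-1}}\in\Big[\frac1b,\frac12\Big],\qquad k=\Big\lceil\frac{2mT\rho}{c_1b^2}\Big\rceil .$$

Divide the inner depths into consecutive *phases* $j=0,\dots,m$ of lengths $k_j=2^jk$. Then $K=(2^{m+1}-1)k$ has the stated order. Further, put

$$M=d^2,\qquad S=2(n+1),\qquad\eta=\frac{c_0}{8n},\qquad\iota=\frac{\eta}{8SK},\qquad\tau_s=\eta\Big(1+\frac sS\Big).$$

For large $C_2$, each of $n,K,b,R,1/\iota$ is at most $d^{1/20}$.

*Step 2: the tree and the stream.* Each round owns $M$ *users*. In a child $(v,a,s,B)$, the entry $B$ is either a set of at most $n$ users, who are thereby *accused*, or a symbol $\bot$ that accuses nobody. Each node has at most $e^{3d/4}$ children.

Along a path, let $\mathcal A_0=[T]$. At the end of phase $j<m$, let $\mathcal A_{j+1}$ consist of the $T_{j+1}$ rounds of $\mathcal A_j$ with the most accused users, breaking ties by index. For $v$ in phase $j$, let $U_v$ be the set of users of $\mathcal A_j$ not accused on the path to $v$. This set is a fixed function of $v$, and $|U_v|\ge T_jM-Kn\ge T_jM/2$.

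Independently for each inner node $v$ and each $i\in[d]$, draw a hidden *column* as follows, where $j$ is the phase of $v$. Draw $p_{v,i}$ uniformly from $[-1,1]$. Then, for $u\in U_v$, draw independent signs $z_{v,u,i}$ with mean $\epsilon_jp_{v,i}$.

A sample from $\mathcal D_t$ consists of:

- a uniformly random user $u$ of round $t$, with the vectors $z_{v,u}$ for all $v$ such that $u\in U_v$;
- $\lceil d^{1/5}\rceil$ independent uniform *check coordinates* in $[d]$, with the full columns of all nodes at those coordinates.

For $v$ in phase $j$, set

$$Z_v=\frac{TM}{2\epsilon_j|U_v|}\,z_{v,u}\quad\text{if }u\in U_v,\qquad Z_v=0\quad\text{otherwise}.$$

Its entries have magnitude at most $T/(\epsilon_jT_j)\le b$.

*Step 3: validity.* Given $v$ and $a$, the *score* of $u\in U_v$ is

$$\operatorname{sc}_u=\frac1d\sum_ia_i(1-p_{v,i}^2)\frac{z_{v,u,i}}{1+\epsilon_jp_{v,i}z_{v,u,i}} .$$

Each summand lies in $[-2,2]$ and has mean zero given $p_v$. The *statistics* of $(v,a)$ are $\operatorname{err}(a,p_v)$ and all these scores. A sample estimates them by averaging over its check coordinates. By Hoeffding's inequality, for any fixed columns and path, all estimates along the path are within $\iota$ of the truth with probability at least $0.99$.

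For a vector of scores, let $\operatorname{list}_s$ be the set of users scoring above $\tau_s$ if there are at most $n$ of them, and $\bot$ otherwise. A step $(a,s,B)$ is *$r$-consistent* with given statistics if they can be changed by at most $r$ in each entry so that $\operatorname{err}\le c_0/4$ and $\operatorname{list}_s=B$. For a node $c$ at depth $h$, define:

- $c$ is valid if every step to $c$ is $(2h+1)\iota$-consistent with the true statistics;
- $J_c=1$ if every step to $c$ is $2h\iota$-consistent with the sample's estimates;
- $I_c=1$ if $J_c=1$ and, in the last step, $B$ equals $\operatorname{list}_s$ of the estimated scores.

The bits are zero otherwise.

*Step 4: proof of (a).* Under the mixture, $\bar p_v=(2\epsilon_j|U_v|)^{-1}\sum_{u\in U_v}z_{v,u}$. By Hoeffding's inequality and a union bound, $\|\bar p_v-p_v/2\|_\infty\le1/R$ for all $v$, except with probability at most $2d\,e^{Kd}e^{-M/(bR)^2}\le0.1$. We work on this event.

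Property (T1) holds by definition. Property (T2) follows from this event and the accuracy of the estimates.

For (T3), let $v$ be valid and $\operatorname{err}(a,\bar p_v)\le R^{-1/4}$. Then $\operatorname{err}(a,p_v)\le2R^{-1/4}+4/R\le c_0/4$. The thresholds are more than $2\iota$ apart. So at least half of them are farther than $\iota$ from each of the $n+1$ largest true scores.

For such an $s$, let $B$ be the true $\operatorname{list}_s$. Whenever the estimates are accurate, they produce the same list, and all steps to $(v,a,s,B)$ are $(2|v|+2)\iota$-consistent with them. Hence $\mathbb EI_{(v,a,s,B)}\ge0.99$.

*Step 5: most nodes on every path are typical.* Condition on the set $O$ of users and the set $\mathcal I$ of check coordinates in the learner's samples. Both are independent of the columns. The set $O$ has at most $m$ users in each round, and $|\mathcal I|\le2d^{1/4}$.

Call $v$ *typical* if $\|p_v\|_1\ge c_0d$ and $\sum_{u\in O\cap U_v}\operatorname{sc}_u^2\le96$ for every $a$. The first condition fails with probability at most $(c_0d)^d/d!\le e^{-4d}$. Given $p_v$ and $a$, the scores are independent and sub-Gaussian with variance proxy $4/d$, so $\mathbb E\exp(d\operatorname{sc}_u^2/16)\le\sqrt2$. The second condition therefore fails with probability at most $2^d2^{n/2}e^{-6d}\le e^{-4d}$.

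Typicality is independent across nodes, and phase $j$ ends before depth $2k_j$. The probability that some path has at least $k_j/2$ atypical nodes in phase $j$ is thus at most

$$e^{3dk_j/2}\,2^{k_j}(2e^{-4d})^{k_j/2}\le(3e^{-d/2})^{k_j}.$$

Hence, with probability at least $0.95$, every path has at least $k_j/2$ typical nodes in every phase $j$.

*Step 6: tracing the learner's path.* Now condition instead on all the learner's samples and its internal randomness. This fixes its output path. The columns remain independent. For $i\notin\mathcal I$, column $(v,i)$ has its prior law conditioned only on the signs of the users in $O\cap U_v$.

Fix a step of the path, taken at $v$ with answer $a$, and a coordinate $i\notin\mathcal I$. The score summand of a user outside $O$ has conditional mean zero. The posterior density of $p=p_{v,i}$ is proportional to $\mathcal L(p)=\prod_{u\in O\cap U_v}(1+\epsilon_jpz_{v,u,i})$. The identity $\int_{-1}^1((1-p^2)\mathcal L(p))'\,dp=0$ says that

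$$\epsilon_j\sum_{u\in O\cap U_v}\frac{(1-p^2)z_{v,u,i}}{1+\epsilon_jpz_{v,u,i}}-2p$$

also has conditional mean zero.

All these variables have magnitude at most $3n$. The coordinates in $\mathcal I$ contribute at most $3n|\mathcal I|/d\le\eta/4$ to their averages. Apply Hoeffding's inequality to the remaining coordinates and take a union bound over steps and users. Except with probability $2K(TM+1)e^{-d\eta^2/(288n^2)}\le0.05$, every step of the path satisfies

$$\operatorname{sc}_u\le\frac\eta2\quad(u\in U_v\setminus O),\qquad\epsilon_j\sum_{u\in O\cap U_v}\operatorname{sc}_u\ge\frac{2\langle a,p_v\rangle}{d}-\frac\eta2.\tag{5}$$

*Step 7: exhaustion.* Suppose that the events of Steps 5 and 6 hold and that the output leaf is valid. We derive a contradiction, which proves (b).

The consistency tolerance is $(2K+1)\iota\le\eta/2$. By (5), only users in $O$ score above $\eta/2$. So no step uses $\bot$, and every list $B$ lies in $O\cap U_v$. Unlisted users score at most $3\eta$, and $\operatorname{err}(a,p_v)\le c_0/2$.

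At a typical node it follows that $\langle a,p_v\rangle/d\ge c_0/2$. Then (5) gives

$$\sum_{u\in B}\operatorname{sc}_u\ge\frac{c_0-\eta/2}{\epsilon_j}-3n\eta\ge\frac{c_0}{2\epsilon_j}.$$

By Cauchy–Schwarz and typicality,

$$|B|\ge c_1/\epsilon_j^2.\tag{6}$$

We claim that each round of $\mathcal A_j$ has at least $j$ accused users at the start of phase $j$. This is trivial for $j=0$. The lists along the path are disjoint subsets of $O$, and each round has at most $m$ users in $O$. By (6), the number of rounds of $\mathcal A_j$ that gain an accused user in phase $j<m$ is at least

$$\frac{kc_1}{2m\epsilon_j^2}=\frac{kc_1b^2}{2m}\rho^{2^{j+1}-2}\ge T\rho^{2^{j+1}-1}.$$

Being an integer, this number is at least $T_{j+1}$, which proves the claim.

In phase $m$, every user of $O$ in the rounds $\mathcal A_m$ has therefore been accused, so $O\cap U_v=\emptyset$. That phase contains a typical node, contradicting (6). $\square$

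#### (iv) Rescaling

Let $b_0=(T/\Gamma)^{q/(3q+1)}$, so that $Tb_0^{-2-1/q}=\Gamma b_0$. The condition on $T$ gives $\max\{\Gamma,1/\Gamma\}\le b_0\le T$.

Take $b=C_34^mQb_0$ with a large absolute constant $C_3$. Since $4^m=O(\log^2T)$ and $Q=R^{C_1}$, some even $R=O(\log T)$ satisfies $2^{R/2}\ge(Tb)^{C_2}$. Lemma 3 then gives $K=O(4^m\Gamma b_0)$. For large $C_3$,

$$K\le b^2,\qquad K\le\frac{\Gamma b}{6Q}.$$

Let $\ell$ be the loss of Lemma 2 for this tree, and let $F$ be its mean under the mixture. Put $\Phi_0=0$ and

$$\tilde\ell(\Phi;\xi)=\frac{G\lambda}{2Qb}\,\ell(\Phi/\lambda;\xi),\qquad\lambda=2Q^2\delta .$$

This loss is $G$-Lipschitz. For a certifying stream, its averaged objective $\tilde F$ has initial gap at most $6KQG\delta/b\le\gamma$. Thus Assumption 1 holds.

Fix a learner with output $\widehat\Phi$. By Lemmas 2(b) and 3(b), the probability that the stream certifies the tree and $\|\nabla F(\widehat\Phi/\lambda)\|\le1/Q$ is at most $0.2$. By Lemma 3(a), there is therefore a fixed certifying stream on which $\|\nabla F(\widehat\Phi/\lambda)\|>1/Q$ with probability at least $1/2$.

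Within distance $\delta/\lambda$ of $\widehat\Phi/\lambda$, the gradient of $F$ changes by at most $1/(2Q)$. On that event, every average of such gradients has norm at least $1/(2Q)$, and so

$$\|\nabla\tilde F(\widehat\Phi)\|_\delta\ge\frac{G}{4Q^2b}=\frac{G}{4C_34^mQ^3}\Big(\frac\Gamma T\Big)^{\frac q{3q+1}} .$$

The denominator is polylogarithmic in $T$, which proves Theorem 2. $\square$
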